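# Observable operator models: The hidden Markov memory needed for exact generation

Claude

*Autonomous unpublished manuscript*

**Abstract:** An observable operator model (OOM) of dimension $m$ need not be equivalent to any finite hidden Markov model (HMM). This article measures the difference by the least entropy of the hidden state in a stationary, countable-state HMM which generates the process exactly. Let $T$ be the time scale on which the process forgets its past; it is always finite. For every stationary finite-alphabet process of dimension $m\ge2$, entropy $(m-1)\log\big(Cm^7T\log^3(2mT)\big)$ suffices, where $C$ is an absolute constant. For every fixed $m\ge4$ there are processes over a fixed alphabet which require $(m-1)\log T-O(\log\log T)$ as $T\to\infty$. The leading term, including its constant, is therefore optimal for $m\ge 4$.

**Zusammenfassung:** Wieviel Zustandsentropie braucht ein stationäres HMM mit abzählbar vielen Zuständen, um ein $m$-dimensionales OOM mit Vergessenszeit $T$ exakt zu erzeugen? Für festes $m\ge4$ und $T\to\infty$ sind es im ungünstigsten Fall $(m-1)\log T+O(\log\log T)$.

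## 1 Introduction

This article takes up two questions from Jaeger's report on interpretable OOMs [11]. That report expects OOMs to be more economical than HMMs, but cannot say by how much. It also asks for new families of OOMs which are not HMMs.

If the process is to be reproduced exactly, counting hidden states does not help, because infinitely many may be needed. I use the entropy of the hidden state instead, i.e. the average amount of information which the generator has to store. Let $\mathcal M(m,T)$ be the largest entropy required by a stationary finite-alphabet process of dimension at most $m$ and forgetting time at most $T$. The main result is that for every fixed $m\ge4$,

$$\mathcal M(m,T)=(m-1)\log T+O(\log\log T)\qquad(T\to\infty).\tag{1}$$

The state of an interpretable OOM consists of $m$ probabilities with sum 1. According to (1), each of its $m-1$ free coordinates costs an HMM $\log T$ in the worst case.

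Section 2 defines memory and forgetting time. Section 3 proves the upper bound, by rounding OOM states to a lattice and recovering exactly the probability which the rounding loses. Section 4 constructs OOMs for which every HMM must store a direction, at cost $(m-2)\log T$, and also a clock, at cost $\log T$. Section 5 discusses earlier work and open questions.

## 2 Memory and forgetting time

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process over a finite alphabet $\Sigma$, with a minimal-dimension OOM $(\mathbb R^m,(\tau_a)_{a\in\Sigma},w_0)$, where $m\ge2$. Thus $P[\bar a]=\sigma\tau_{\bar a}w_0$, where $\tau_{a_1\dots a_n}=\tau_{a_n}\cdots\tau_{a_1}$ and $\sum_a\sigma\tau_a=\sigma$. By minimality, the columns $\tau_{\bar a}w_0$ span $\mathbb R^m$, and so do the rows $\sigma\tau_{\bar c}$. Logarithms are natural unless a base is shown, and $y_+=\max(y,0)$.

**Definition 1** A *stationary HMM* consists of a countable state set, probabilities of emitting $a$ while moving from $s$ to $s'$, and an invariant state distribution $(p_s)$. The state reached upon emitting $X_t$ is $S_t$. The *memory* $\operatorname{mem}(X)$ is the infimum of $H(S_0)=-\sum_sp_s\log p_s$ over all stationary HMMs whose output has the law of $(X_t)$.

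Let $\mathcal S$ be the closure of the set of states $\tau_{\bar a}w_0/P[\bar a]$, where $P[\bar a]>0$. It is compact, since in an interpretable OOM all coordinates of a state are probabilities [11, prop. 4]. For $v\in\mathcal S$ write $P[\bar a\mid v]=\sigma\tau_{\bar a}v$ and $v^{\bar a}=\tau_{\bar a}v/P[\bar a\mid v]$.

We compare two states by their predictions. Each prediction is measured against the largest value $P^*[\bar c]=\max_{v\in\mathcal S}P[\bar c\mid v]$ which it can take:

$$\operatorname{dist}(v,v')=\sup_{\bar c:\,P^*[\bar c]>0}\frac{\big|P[\bar c\mid v]-P[\bar c\mid v']\big|}{P^*[\bar c]}\ \le\ 1 .$$

**Definition 2** The *forgetting time* is the least $T\ge1$ such that for all $v,v'\in\mathcal S$ and all $n$,

$$\sum_{\bar a\in\Sigma^n}\min\big(P[\bar a\mid v],P[\bar a\mid v']\big)\operatorname{dist}(v^{\bar a},v'^{\bar a})\le\exp(1-n/T).\tag{2}$$

Terms in which the minimum vanishes count as zero.

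Thus two observers who start from different pasts come to agree after they have seen on the order of $T$ common symbols.

We now fix coordinates. Choose $u_1,\dots,u_m\in\mathcal S$ with maximal absolute determinant, and take them as the unit vectors. Then $\sigma=(1,\dots,1)$. By Cramer's rule, all coordinates of all $v\in\mathcal S$ lie in $[-1,1]$.

For a vector or matrix, $|\cdot|$ is the sum of the absolute values of its entries, and $|\cdot|_\infty$ is their maximum. The column of ones is $\mathbf 1$. Let $K$ be the closed convex cone generated by $\mathcal S$, and $E$ the one generated by the rows $\sigma\tau_{\bar c}$. Put

$$\Pi=\{e\in E: e\mathbf 1=1\},\qquad \|v\|=\min\{\sigma v_1+\sigma v_2: v=v_1-v_2,\ v_1,v_2\in K\}.$$

**Proposition 1**

1. $\tau_aK\subseteq K$, $E\tau_a\subseteq E$, and $\sigma/m\in\Pi$. The cone $K$ contains all non-negative vectors. For $e\in E$ and $v\in K$ we have $ev\ge0$; in particular, $e$ is non-negative.
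2. $|v|_\infty\le\|v\|\le|v|$ and $\sum_a\|\tau_av\|\le\|v\|$.
3. If (2) holds, there are vectors $s_{\bar a}\in K$ and numbers $\varepsilon_{\bar a}$ with
$$|e\tau_{\bar a}-(es_{\bar a})\,\sigma\tau_{\bar a}|\le\varepsilon_{\bar a}\quad(e\in\Pi),\qquad\sum_{\bar a\in\Sigma^n}\varepsilon_{\bar a}\le m^2\exp(1-n/T).$$

Proof. (1) is checked on generators. (2) follows from $|v|_\infty\le\sigma v$ on $K$ and from $\sum_a\sigma\tau_a=\sigma$.

(3) For $e=\sigma\tau_{\bar c}$ we have $P^*[\bar c]\le e\mathbf 1$, hence $|e(v-v')|\le(e\mathbf 1)\operatorname{dist}(v,v')$. This inequality extends to all of $E$. If $\tau_{\bar a}=0$ there is nothing to show. Otherwise let $k$ maximize $P[\bar a\mid u_k]$, and put $s_{\bar a}=u_k^{\bar a}$. The $i$-th entry of $e\tau_{\bar a}-(es_{\bar a})\sigma\tau_{\bar a}$ has absolute value at most $P[\bar a\mid u_i]\operatorname{dist}(u_i^{\bar a},u_k^{\bar a})$. Now sum (2) over all pairs $(u_i,u_k)$. □

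**Proposition 2** *The forgetting time is finite.*

Proof. The method is that of [1]. Let $Q$ be the measure on infinite sequences with $Q[\bar a]=\sigma\tau_{\bar a}\mathbf 1$. It has total mass $m$, and $Q[\bar a]=0$ implies $\tau_{\bar a}=0$. Along the prefixes of a sequence, $\pi(\bar a)=\sigma\tau_{\bar a}/Q[\bar a]\in\Pi$ is a bounded martingale. It converges almost everywhere and in $L^1(Q)$ to some $\pi_\infty\in\Pi$. For each fixed $\bar c$, therefore,

$$\sum_{\bar a\in\Sigma^n}\big|\sigma\tau_{\bar c}\big(\tau_{\bar a}-\tau_{\bar a}\mathbf 1\,\pi(\bar a)\big)\big|=\sum_{\bar a\in\Sigma^n}Q[\bar a\bar c]\,|\pi(\bar a\bar c)-\pi(\bar a)|\to0 .$$

Let $s_1\ge s_2$ denote the two largest singular values. The rows $\sigma\tau_{\bar c}$ span $\mathbb R^m$, and $\tau_{\bar a}\mathbf 1\pi(\bar a)$ has rank one. Hence $\sum s_2(\tau_{\bar a})\to0$, while $\sum s_1(\tau_{\bar a})\le m^2$.

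By Cauchy–Schwarz, $\sum_{\bar a\in\Sigma^n}\sqrt{s_1s_2(\tau_{\bar a})}\to0$. This sequence is submultiplicative, because $s_1s_2$ is the norm of the second exterior power. So it decays exponentially.

Write $P=P[\bar a\mid v]$ and $P'=P[\bar a\mid v']$. Up to sign, $PP'(v^{\bar a}-v'^{\bar a})$ is the contraction of $\tau_{\bar a}v\wedge\tau_{\bar a}v'$ with $\sigma$. Also $\operatorname{dist}(v,v')\le\min(1,|v-v'|)\le|v-v'|^{1/2}$ for any two states. Each term in (2) is thus at most a constant times $\sqrt{s_1s_2(\tau_{\bar a})}$.

The left side of (2) is consequently at most $\min(1,\exp(b-cn))$ for some $b\ge1$, $c>0$. This is at most $\exp(1-cn/b)$. □

## 3 Constructing an HMM from an OOM

In this section $C$ denotes absolute constants, and $\lambda=\lceil\log_2(2mT)\rceil$.

The HMM will have two kinds of states. A *lattice state* is a rounded OOM state. We always round so that the probabilities of all futures decrease, and what is lost is then a non-negative remainder. Remainders are handed to *repair runs*, which follow them at high precision until the process has forgotten enough to let them return to the lattice. Repair runs are expensive but rare.

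### 3.1 Hidden states as functions

For a continuous, positively homogeneous function $f$ on $E$, define

$$\operatorname{mass}(f)=\int f(\pi_\infty)\,dQ=\lim_n\sum_{\bar c\in\Sigma^n}f(\sigma\tau_{\bar c}).$$

The first expression is additive over non-negative series. The second gives

$$\operatorname{mass}(e\mapsto ev)=\sigma v,\qquad\sum_a\operatorname{mass}\big(e\mapsto f(e\tau_a)\big)=\operatorname{mass}(f).\tag{3}$$

**Proposition 3** *Let $(F_s)$ be a countable family of non-negative functions of this kind. Suppose that, with non-negative coefficients,*

$$ew_0=\sum_sx_0(s)F_s(e),\qquad F_s(e\tau_a)=\sum_{s'}c(s,a,s')F_{s'}(e)\qquad(e\in\Pi).\tag{4}$$

*Define multiplicities $x_{t+1}(s')=\sum_{s,a}x_t(s)c(s,a,s')$. Then $p_t(s)=x_t(s)\operatorname{mass}(F_s)$ is a probability distribution for each $t$. If $\sum_s\exp(-\operatorname{len}(s))\le1$ and*

$$\frac1{n+1}\sum_{t=0}^n\sum_sp_t(s)\operatorname{len}(s)\le h\quad\text{for all }n,$$

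*then $\operatorname{mem}(X)\le h$.*

Proof. By homogeneity, (4) holds on $E$. By (3), the numbers $c(s,a,s')\operatorname{mass}(F_{s'})/\operatorname{mass}(F_s)$ are transition probabilities on the states of positive mass. States of mass zero lead only to states of mass zero and can be dropped.

Started from $p_0$, this chain has state distribution $p_t$ at time $t$. It emits $\bar a$ with probability $\operatorname{mass}(e\mapsto e\tau_{\bar a}w_0)=P[\bar a]$. Since $(X_t)$ is stationary, the same holds when the chain is started from any $p_t$, or from an average of $p_0,\dots,p_n$.

These averages are tight, because only finitely many states have $\operatorname{len}$ below a given bound. A subsequence converges in total variation to an invariant distribution $p$, which again generates $(X_t)$. The inequalities of Gibbs and Fatou give $H(p)\le\sum_sp(s)\operatorname{len}(s)\le h$. □

### 3.2 Remainders

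For $j\ge0$ let $Z_j=2^{-j}\mathbb Z^m\cap[0,1]^m$. For $z\in Z_j$ and $y\in\mathbb R^m$ put

$$\psi_{j,z}(y)=\prod_i(1-2^j|y_i-z_i|)_+,\qquad\varphi_{j,z}(y)=|y|\,\psi_{j,z}(y/|y|),\qquad \varphi_{j,z}(0)=0.$$

For each $j$, the $\psi_{j,z}$ form a partition of unity on $[0,1]^m$. They agree with the $\varphi_{j,z}$ on $\Pi$, so $\sum_z\operatorname{mass}(\varphi_{j,z})=m$. Each $\varphi_{j,z}$ has Lipschitz constant at most $\Lambda_j=2^{j+2}$ with respect to $|\cdot|$.

An *$(\alpha,\beta)$-remainder*, where $0<\alpha\le\beta$, is a $\beta$-Lipschitz function $f:\Pi\to[0,\alpha]$.

**Proposition 4** *Every $(\alpha,\beta)$-remainder has an expansion $f=\sum_{j,z}c_{j,z}\varphi_{j,z}$ with $c_{j,z}\ge0$. Its* weight $\operatorname{wt}(f)=\sum_j(\lambda+j)^2\max_zc_{j,z}$ *satisfies*

$$\operatorname{wt}(f)\le Cm\alpha\big(\lambda+\log_2(\beta/\alpha)\big)^3\quad\text{and}\quad\operatorname{wt}(f)\le Cm\lambda^2\sqrt{\alpha\beta}.\tag{5}$$

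Proof. Extend $f$ to the cube, keeping both bounds. Put $\epsilon_j=2m\beta2^{-j}$ and $f_j=\sum_z(f(z)-\epsilon_j)_+\psi_{j,z}$. On the support of $\psi_{j,z}$, the function $f$ differs from $f(z)$ by at most $\epsilon_{j+1}$. Hence

$$f-3\epsilon_{j+1}\le f_j\le(f-\epsilon_{j+1})_+ .$$

The difference $f_{j+1}-f_j$ is multilinear on each dyadic cube of level $j+1$. So it is a combination of the $\psi_{j+1,z}$, with coefficients $(f(z)-\epsilon_{j+1})_+-f_j(z)\in[0,2\epsilon_{j+1}]$.

Telescoping gives an expansion with $0\le c_{j,z}\le\min(\alpha,4m\beta2^{-j})$. For the first bound in (5), split the sum at $j=\lceil\log_2(\beta/\alpha)\rceil$. For the second, bound the minimum by the geometric mean. □

### 3.3 Lattice states

Let $\delta=1/\lceil m^7T\lambda^3\rceil$. A lattice state is a vector $q\in\delta\mathbb Z^m$ with $\sigma q=1$ and $|q|_\infty\le6$. Its function is $F_q(e)=(eq)_+$. There are at most $(13/\delta)^{m-1}$ lattice states.

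Rounding can push a vector out of $K$. We measure this by $\nu(v)=\|v\|-\sigma v\ge0$, which vanishes on $K$. By prop. 1,

$$\sum_a\nu(\tau_av)\le\nu(v).\tag{6}$$

**Proposition 5** *There are $B\le Cm\lambda^3$ and $\theta\le Cm^2\lambda^3\delta$ with the following property. For each $v\in\mathbb R^m$ one can write $(ev)_+=(ev')_++f(e)$ on $\Pi$, where $v'$ is a non-negative multiple of a lattice state, $f$ is a remainder, and*

$$\operatorname{wt}(f)+B\nu(v')\le B\nu(v)+\theta\operatorname{mass}\big(e\mapsto(ev)_+\big).\tag{7}$$

We call this decomposition *settling* $v$.

Proof. The case $v=0$ is trivial.

Case 1: $\|v\|>2\sigma v$. Take $v'=0$. Then $f$ is a remainder with $\alpha=\beta=\|v\|\le2\nu(v)$. By (5), its weight is at most $B\nu(v)$ for a suitable $B\le Cm\lambda^3$.

Case 2: $\|v\|\le2c$, where $c=\sigma v>0$. The vector $y=(v/c-\delta\mathbf 1)/(1-\delta m)$ has $\sigma y=1$. Round each coordinate up or down to obtain $q\in\delta\mathbb Z^m$ with $\sigma q=1$ and $|q-y|_\infty\le\delta$. This $q$ is a lattice state. Put $v'=c(1-\delta m)q$.

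The entries of $v-v'$ lie in $[0,2\delta c]$ and sum to $\delta mc$. Therefore $f$ is a $(2\delta c,5c)$-remainder, and $\nu(v')\le\nu(v)+2\delta mc$. Since $\log_2(1/\delta)\le C\lambda$ and $c\le\operatorname{mass}(e\mapsto(ev)_+)$, inequality (7) follows from (5). □

### 3.4 Repair runs

Let $A$ be a large absolute integer, to be fixed in prop. 6. For level $j$ put

$$k_j=m(\lambda+j),\qquad\gamma_j=2^{-Ak_j},\qquad n_j=\lceil ATk_j\rceil .$$

A *repair state* is a tuple $(j,z,t,U)$ with $z\in Z_j$ and $0\le t<n_j$. Here $U=(M,r)$ consists of an $m\times m$ matrix and one further column, with entries in $\gamma_j\mathbb Z\cap[-2,2]$. The function of this state is

$$F_U(e)=\big(\varphi_{j,z}(eM)-\Lambda_j\,er\big)_+ .$$

The column $r$ compensates for the accumulated rounding error. The formula makes sense for every real $U$, and $F_U(e\tau_a)=F_{\tau_aU}(e)$. On $\Pi$, the function $F_U$ is bounded by $\Lambda_j|U|$ and has Lipschitz constant at most $\Lambda_j|U|$. Furthermore, $|F_U-F_{U'}|\le\Lambda_j|U-U'|$ there.

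A run starts in $(j,z,0,(\mathrm{Id},0))$, whose function is $\varphi_{j,z}$. By prop. 4, every remainder can thus be expanded into starting states.

*A step.* Given a symbol $a$, let $c=|\tau_aU|$. If $c=0$, there is no transition. Otherwise round $\tau_aU/c$ to a grid point $U'$. In doing so, move each entry of the matrix part by at most $\gamma_j$, and increase each entry of the last column by an amount in $[m\gamma_j,(m+1)\gamma_j]$. Then

$$|U'-\tau_aU/c|\le3m^2\gamma_j,\qquad0\le F_{\tau_aU}-cF_{U'}\le3m\Lambda_j\gamma_jc\quad\text{on }\Pi.$$

So $F_{\tau_aU}$ is $cF_{U'}$ plus a $(3m\Lambda_j\gamma_jc,\,3m\Lambda_jc)$-remainder. If $t+1<n_j$, the first summand is a transition to $(j,z,t+1,U')$ with coefficient $c$.

*The end.* If $t+1=n_j$, we decompose $F_{U'}$ further. Choose $v\in K$ which minimizes $\zeta=\max_{e\in\Pi}|F_{U'}(e)-ev|$. Comparison with $v=0$, together with $\sigma/m\in\Pi$, shows that the minimum is attained and that $\zeta\le\Lambda_j|U'|$ and $\sigma v\le2m\Lambda_j|U'|$.

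Put $v^\circ=v-\zeta\mathbf 1$. Then $F_{U'}(e)$ is $(ev^\circ)_+$ plus a $(2\zeta,\,3m\Lambda_j|U'|)$-remainder, which is absent if $\zeta=0$. Also $\nu(v^\circ)\le2m\zeta$. The vector $v^\circ$ is *released* and then settled by prop. 5.

Consider a run started with multiplicity 1, and follow it along all words of length $n_j$. Its *waste* is the total weight of the remainders just described, plus $B$ times the total $\nu$ of the released vectors, both counted with multiplicities. The remainders created by settling are not included.

**Proposition 6** *For a suitable absolute $A$, the waste of a level-$j$ run is at most $1/(2|Z_j|)$.*

Proof. We drop the index $j$. Write $\lesssim$ for inequality up to a factor $2^{Ck}$, with $C$ independent of $A$. Then $m,T,\lambda,\Lambda,B\lesssim1$ and $n\lesssim A$. For large $A$ we have $3m^3\gamma n\le1/2$.

Let $U_{\bar a}$ be the grid point reached along $\bar a$, multiplied by its multiplicity. Then

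$$|U_{\bar aa}-\tau_aU_{\bar a}|\le3m^2\gamma\,|\tau_aU_{\bar a}| .$$

Extend $\|\cdot\|$ to matrices by summing over columns, so that $\|U\|\le|U|\le m\|U\|$. By prop. 1(2) and induction on $t\le n$,

$$\sum_{\bar a\in\Sigma^t}\|U_{\bar a}\|\le m(1+3m^3\gamma)^t\le2m,\qquad\sum_{\bar a\in\Sigma^t}\|U_{\bar a}-(\tau_{\bar a},0)\|\le6m^4\gamma t.\tag{8}$$

By the second bound in (5), the remainders from all steps have total weight $\lesssim A\sqrt\gamma$.

Now let $\bar a\in\Sigma^n$. By prop. 1(3) and homogeneity, $\varphi(e\tau_{\bar a})$ differs on $\Pi$ by at most $\Lambda\varepsilon_{\bar a}$ from $ev$, where $v=\varphi(\sigma\tau_{\bar a})s_{\bar a}\in K$. The approximation errors $\zeta_{\bar a}$ belonging to the $U_{\bar a}$ therefore satisfy

$$\sum_{\bar a\in\Sigma^n}\zeta_{\bar a}\le\Lambda\big(m^2\exp(1-n/T)+6m^5\gamma n\big)\lesssim A\gamma .$$

So the released vectors contribute $\lesssim A\gamma$. By (5), (8) and Cauchy–Schwarz, the final remainders contribute $\lesssim\sqrt{A\gamma}$.

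The waste is thus at most $A\,2^{Ck-Ak/2}$. For large $A$ this is at most $2^{-k-1}$ for all $k\ge1$. Finally, $|Z_j|\le2^k$. □

### 3.5 The entropy of the hidden state

**Theorem 1** *Let $(X_t)$ be a stationary finite-alphabet process of dimension $m\ge2$ and forgetting time $T$. Then, with an absolute constant $C$,*

$$\operatorname{mem}(X)\le(m-1)\log\big(Cm^7T\log^3(2mT)\big).$$

Proof. We first assemble the identities (4). The initial expansion is obtained by settling $w_0$. The transitions from a lattice state $q$ are obtained by settling $\tau_aq$, and those from repair states are given in section 3.4. Every remainder is expanded into starting states of runs.

Let $W_n$ be the total weight, with multiplicities, of all remainders created up to time $n$, and let $W_{-1}=0$. Let $y_j(n)$ be the corresponding total of the numbers $\max_zc_{j,z}$. Then $W_n=\sum_j(\lambda+j)^2y_j(n)$. Each run $(j,z)$ is started with total multiplicity at most $y_j(n)$ up to time $n$.

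Add up (7) over all vectors settled up to time $n$. The terms are bounded as follows.

- The functions settled at any one time have total mass at most 1. The mass terms therefore contribute at most $(n+1)\theta$.
- By (6), the terms $B\nu(v)$ of the vectors $v=\tau_aq$ are covered by the terms $B\nu(v')$ of the preceding time step. Also $\nu(w_0)=0$.
- The terms $B\nu(v^\circ)$ of released vectors are waste of runs started up to time $n-1$. So are the weights of all remainders not created by settling.

With prop. 6 we obtain

$$W_n\le(n+1)\theta+\tfrac12\sum_jy_j(n-1)\le(n+1)\theta+\tfrac12W_{n-1}.$$

By induction, $W_n\le2(n+1)\theta$.

Give each lattice state the length $\log 2+(m-1)\log(13/\delta)$. There are at most $|Z_j|\,n_j\,(5/\gamma_j)^{m(m+1)}$ repair states of level $j$. Giving them the length $Cm^3(\lambda+j)$ therefore achieves $\sum_s\exp(-\operatorname{len}(s))\le1$.

By (3), a run started with multiplicity 1 has mass at most $\operatorname{mass}(\varphi_{j,z})$ at each of its $n_j$ stages. These masses sum to $m$ over $z$. Hence

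$$\sum_{t=0}^n\ \sum_{s\text{ repair}}p_t(s)\operatorname{len}(s)\le\sum_jy_j(n)\cdot m\cdot n_j\cdot Cm^3(\lambda+j)\le Cm^5T\,W_n\le C(n+1),$$

where the last step uses the choice of $\delta$. Prop. 3 gives $\operatorname{mem}(X)\le(m-1)\log(13/\delta)+C$. □

## 4 OOMs which need all this memory

Fix $m\ge4$ and put $d=m-1$. Volume on the unit sphere of $\mathbb R^d$ and Haar measure on $SO(d)$ are normalized to 1. Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$. For $d\ge3$ these spaces are pairwise inequivalent, absolutely irreducible representations of $SO(d)$, and $\dim\mathcal H_l$ has order $l^{d-2}$.

### 4.1 The processes

We need a finitely supported probability measure $\mu$ on $SO(d)$ with a *spectral gap*. This means that averaging by $\mu$ has norm at most some $\varrho\in(0,1)$ on the functions of mean zero in $L^2(SO(d))$.

Such measures exist. On a connected compact simple Lie group, every symmetric probability measure on finitely many matrices with algebraic entries which generate a dense subgroup has a spectral gap [2]. For $d=4$, take the image of a product of two such measures on $SU(2)\times SU(2)$.

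Fix $\mu$. In this section the constants $c,C>0$ may depend on $d$ and $\mu$. Let $R_n$ be a product of $n$ independent rotations with law $\mu$. By the Peter–Weyl theorem, in every unitary representation

$$\Big|\mathbb E\langle R_nu,u'\rangle-\int\langle gu,u'\rangle\,dg\Big|\le\varrho^n\|u\|_2\|u'\|_2 .\tag{9}$$

**Definition 3** Let $o\in\mathbb R^d$ be a unit vector and $T>1$. The *rotation process* has alphabet $\Sigma=\operatorname{supp}\mu\,\dot\cup\,\{+,-\}$. Its OOM acts on pairs $(b,x)\in\mathbb R\times\mathbb R^d$, with $\sigma(b,x)=b$, $w_0=(1,0)$, and

$$\tau_g(b,x)=\Big(1-\frac1T\Big)\mu(g)\,(b,gx),\qquad\tau_\pm(b,x)=\frac{b\pm\langle o,x\rangle}{2T}\,(1,\pm o).$$

The symbols $\pm$ are called *readings*.

These operators preserve the cone $\|x\|_2\le b$, and their sum fixes $\sigma$ and $w_0$. So they define a stationary process of dimension at most $m$. A reading makes any two states equal, hence the forgetting time is at most $T$. If $+$ and $-$ are identified, the symbols become i.i.d.

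For a word $\bar g=g_1\dots g_n$ without readings, put $R_{\bar g}=g_n\cdots g_1$ and $\mu(\bar g)=\prod_i\mu(g_i)$. The past up to time 0 determines a state $(1,x_0)$, where $x_0$ is a unit vector. If the future begins with $\bar g\pm$, put $z_0=\mp R_{\bar g}^{-1}o$. Given the past, this future has probability

$$\Big(1-\frac1T\Big)^n\frac{\mu(\bar g)}{2T}\cdot\big(1-\langle x_0,z_0\rangle\big).\tag{10}$$

The lower bound rests on the fact that the last factor vanishes at $x_0=z_0$.

To look closely at this zero, we use the probability densities $\kappa_\xi(x)=c_D(1+\langle x,\xi\rangle)^D$ on the sphere. Beta integrals give $\kappa_\xi\le CD^{(d-1)/2}$ and $\int\kappa_\xi(x)(1-\langle x,\xi\rangle)\,dx\le d/D$. On polynomials of degree at most $D+1$, point evaluation has $L^2$-norm at most $CD^{(d-1)/2}$. So (9) implies, for all unit vectors $x,\xi$ and whenever $D^d\varrho^n\le1$,

$$\mathbb E\,\kappa_\xi(R_nx)\le C,\qquad\mathbb E\big[\kappa_\xi(R_nx)(1-\langle R_nx,\xi\rangle)\big]\le C/D.\tag{11}$$

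The same holds with $R_n^{-1}$ in place of $R_n$.

### 4.2 Rotations which almost preserve a set

The rotations which move a hemisphere by at most $\eta$ have measure of order $\eta^{d-1}$. We show that no set does better, up to logarithms.

**Proposition 7** *Let $\Omega$ be a subset of the sphere with volume $a\in(0,1/2]$. For $0<\eta\le1/2$,*

$$\operatorname{Haar}\{g:\operatorname{vol}(g\Omega\,\triangle\,\Omega)\le\eta a\}\le C\big(\eta\log^2(1/\eta)\big)^{d-1}.$$

Proof. We may assume that $\eta$ is small. Call the set of rotations in question $G_\eta$. Let $u=\sum_nu_n$ be the harmonic expansion of the indicator of $\Omega$. Then $\sum_{n\ge1}\|u_n\|_2^2\ge a/2$, and $\|gu-u\|_2^2=\|gu-u\|_1\le\eta a$ on $G_\eta$.

*Step 1: choice of a frequency.* If $w\ne0$ contains only harmonics of degree at least $l\ge1$, Schur orthogonality gives $\int\langle gw,w\rangle^2dg\le Cl^{2-d}\|w\|_2^4$. Hence

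$$\operatorname{Haar}\{g:\|gw-w\|_2\le\|w\|_2\}\le Cl^{2-d}.\tag{12}$$

If the degrees above $\eta^{-2}$ carry squared norm at least $a/4$, then (12) bounds the measure of $G_\eta$ by $C\eta^{2(d-2)}\le C\eta^{d-1}$, and we are done. Otherwise some block $w=\sum_{l\le n<2l}u_n$ has $\|w\|_2^2\ge\varepsilon a$, where $\varepsilon=c/\log(1/\eta)$.

Put $f=\sum_n\chi(n/2l)u_n$, where $\chi$ is smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Such cutoff operators commute with rotations and are bounded on $L^1$ and $L^\infty$, uniformly in $l$ [3, section 2.6]. Thus $f$ is a polynomial of degree at most $4l$, with $\|f\|_\infty\le C$ and $\|f\|_1\le Ca$.

The function $\Delta(g)=\|gf-f\|_1/a$ is subadditive and invariant under inversion, and $\Delta\le C_0\eta$ on $G_\eta$. Since $\|gw-w\|_2^2\le\|gf-f\|_2^2\le Ca\Delta(g)$, inequality (12) gives

$$\operatorname{Haar}\{\Delta\le c_0\varepsilon\}\le Cl^{2-d}.\tag{13}$$

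*Step 2: linearization.* Equip the skew-symmetric matrices with the inner product $\frac12\operatorname{tr}(Y^\top Y')$ and its norm $\|Y\|_2$. Let $Yq(x)=\frac d{dt}q(\exp(tY)x)|_{t=0}$.

For a polynomial $q$ of degree at most $4l$, the function $t\mapsto q(\exp(tY)x)$ has frequencies at most $4l\|Y\|_2$. Bernstein's inequality gives $\|Yq\|_\infty\le4l\|Y\|_2\|q\|_\infty$. Applied after integration against a bounded function, it gives the same bound in $L^1$.

Put $N(Y)=\|Yf\|_1/a$. Taylor's formula, with Bernstein's inequality applied to $f$ and to $Yf$, yields

$$\tfrac12N(Y)\le\Delta(\exp Y)\le N(Y)\le Cl\|Y\|_2\qquad\text{for }\|Y\|_2\le1/(4l).\tag{14}$$

By John's theorem, the seminorm $N$ is equivalent to a quadratic one. So there are an orthonormal basis $(Y_i)$ and numbers $q_1\ge q_2\ge\dots\ge0$ such that $N(\sum t_iY_i)$ is within constant factors of $(\sum t_i^2q_i^2)^{1/2}$.

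*Step 3: $q_1\ge c\varepsilon l$ and $q_{d-1}\ge c\varepsilon$.* Let $\nabla$ be the gradient on the sphere. From $l^2\varepsilon a\le\|\nabla f\|_2^2\le Cl\|\nabla f\|_1$ we get $\|\nabla f\|_1\ge c\varepsilon la$. At a point $x$ we have $Yf(x)=\langle Y,Z\rangle$, where $Z=\nabla f\,x^\top-x\,\nabla f^\top$. This $Z$ has rank at most two and the same norm as $\nabla f(x)$. The bound on $q_1$ follows.

Next we claim that every skew-symmetric $Z$ of rank two satisfies

$$\|Z\|_2\le C\Big(\sum_{i\ge d-1}|\langle Y_i,Z\rangle|+\sum_{i,k\ge d-1}|\langle[Y_i,Y_k],Z\rangle|\Big).\tag{15}$$

The orthonormal bases form a compact set, and so do the $Z$ of rank two and norm 1. It therefore suffices to show that the right side cannot vanish.

The alternating form $\langle[Y,Y'],Z\rangle$ has as its kernel the centralizer $\mathfrak{so}(2)\oplus\mathfrak{so}(d-2)$ of $Z$. Its rank is $2(d-2)$, so its isotropic subspaces have codimension at least $d-2$. If the right side of (15) vanished, then $Z$ and the $Y_i$ with $i\ge d-1$ would span an isotropic subspace of codimension $d-3$. This proves (15).

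Integrate (15) over the sphere. Bernstein's inequality gives $N([Y_i,Y_k])\le Cl(q_i+q_k)$. Hence $c\varepsilon l\le Clq_{d-1}$.

*Step 4: packing.* Let $\rho=c_1\varepsilon/l$, with $c_1$ small. Consider the points $Y=\sum_{i\le d-1}t_iY_i$ with $|t_i|\le\rho/d$ and $t_i\in(C_1\eta/q_i)\mathbb Z$, where $C_1$ is large. By step 3, their number is at least

$$\prod_{i\le d-1}\frac{\rho q_i}{dC_1\eta}\ \ge\ c\,(\varepsilon^2/\eta)^{d-1}\,l^{2-d}.\tag{16}$$

For two distinct such points, write $\exp(-Y)\exp(Y')=\exp V$. The Baker–Campbell–Hausdorff formula gives $\|V-(Y'-Y)\|_2\le C\rho\|Y'-Y\|_2$. On the other hand, $N(Y'-Y)\ge c\varepsilon\|Y'-Y\|_2$. For small $c_1$ it follows that $N(V)\ge N(Y'-Y)/2$. For large $C_1$, (14) then gives $\Delta(\exp V)>2C_0\eta$.

The translates $\exp(Y)G_\eta$ are therefore disjoint. By (14), they lie in $\{\Delta\le c_0\varepsilon\}$ when $c_1$ and $\eta$ are small. Dividing (13) by (16) cancels the powers of $l$ and proves the proposition. □

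### 4.3 The hidden state stores a direction

Let $T$ be large, and put $L=\log T$ and $\ell=\lceil L^2\rceil$. Fix a stationary HMM for the rotation process, with all $p_s>0$ and with $H(S_0)\le mL$. We bound the two terms of

$$H(S_0)=H(S_\ell\mid S_0)+I(S_0;S_\ell)\tag{17}$$

separately. Both times we use a consequence of the data processing inequality. Suppose that an event has probability at least $1-C/L$ under the joint law of two variables, and at most $L^CT^{-k}$ when they are made independent. Then

$$\text{their mutual information is at least }kL-C'\log L.\tag{18}$$

**Proposition 8** $H(S_\ell\mid S_0)\ge(d-1)L-C\log L$.

Proof. *Step 1: sets attached to hidden states.* Let $n=\lfloor T/L\rfloor$ and $D=\lfloor\varrho^{-n/d}\rfloor$, so that $\log D\ge cT/L$. Define

$$f_s(\xi)=\mathbb E[\kappa_\xi(x_0);\text{ no reading among the last }n\text{ symbols}\mid S_0=s],$$
$$\tilde f_s(\xi)=\mathbb E[\kappa_\xi(z_0);\text{ no reading among the next }n\text{ symbols}\mid S_0=s].$$

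Past and future are independent given $S_0$. Moreover, $1-\langle x,z\rangle\le2(1-\langle x,\xi\rangle)+2(1-\langle z,\xi\rangle)$ for unit vectors. So (10) and (11) give

$$p_sf_s\le C,\qquad p_s\tilde f_s\le C,\qquad p_sf_s\tilde f_s\le C/D.\tag{19}$$

Call $s$ *regular* if $p_s\ge\exp(-L^2)$ and both $f_s$ and $\tilde f_s$ have integral at least $1/2$. By Markov's inequality, $S_0$ is regular with probability at least $1-C/L$.

Put $\Omega_s(r)=\{f_s\ge\exp(-r)\}$. If this set has volume $a$, let $\Phi(s,r)$ be $\log(a/(1-a))$, truncated to $[-2L^2,2L^2]$. It is non-decreasing in $r$.

Let $s$ be regular and $2\le r\le\frac12\log D$. By (19), the sets $\{f_s\ge1/4\}$ and $\{\tilde f_s\ge1/4\}$ have volume at least $cp_s$. The set $\Omega_s(r)$ contains the first and is disjoint from the second. So the truncation has no effect in this case.

*Step 2: these sets grow slowly.* Let $\bar X=X_1\dots X_\ell$. Let $b$ be the conditional probability of the realized pair $(S_0,\bar X)$ given the realized $S_\ell$. If $\bar X$ contains no reading, the Markov property gives

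$$f_{S_\ell}(R_{\bar X}\xi)\ge b\,f_{S_0}(\xi).$$

Put $J=\max(L^3,\log(1/b))$. Since $\mathbb E\log(1/b)\le H(S_0)+\ell\log|\Sigma|\le CL^2$, we have $\mathbb EJ\le2L^3$ and $P[J\neq L^3]\le C/L$. In the absence of readings,

$$R_{\bar X}\,\Omega_{S_0}(r)\subseteq\Omega_{S_\ell}(r+J),\qquad\text{hence}\qquad\Phi(S_\ell,r+J)\ge\Phi(S_0,r).$$

By stationarity, $\Phi(S_\ell,r)$ and $\Phi(S_0,r)$ have the same mean. By monotonicity, the integral of $\Phi(S_\ell,r+J)-\Phi(S_\ell,r)$ over $r$ is at most $4L^2J$. A reading occurs with probability at most $\ell/T$. Averaging over $2\le r\le\frac14\log D$, we find a fixed $r$ in this range with

$$\mathbb E\big[\Phi(S_\ell,r+J)-\Phi(S_0,r);\text{ no reading}\big]\le CL^6/T .$$

Let $\eta=L^7/T$. Call a pair $(s,s')$ *good* if both states are regular and $\Phi(s',r+L^3)-\Phi(s,r)\le\eta$. Put

$$G(s,s')=\{g:g\,\Omega_s(r)\subseteq\Omega_{s'}(r+L^3)\}.$$

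By Markov's inequality, the following event has probability at least $1-C/L$:

$$(S_0,S_\ell)\text{ is good},\quad\bar X\text{ contains no reading},\quad R_{\bar X}\in G(S_0,S_\ell).\tag{20}$$

*Step 3: few words fit a good pair.* Let $(s,s')$ be good and $g_0\in G(s,s')$. Let $\Omega$ be the smaller of $\Omega_s(r)$ and its complement, and let $a$ be its volume. The volume of $\Omega_{s'}(r+L^3)$ exceeds that of $\Omega_s(r)$ by at most $2\eta a$. Therefore $\operatorname{vol}(g\Omega\,\triangle\,g_0\Omega)\le4\eta a$ for all $g\in G(s,s')$.

The function $\omega(g)=\operatorname{vol}(g\Omega\cap g_0\Omega)/a$ is thus at least $1-2\eta$ on $G(s,s')$. It is a matrix coefficient of unit vectors. Passing to a tensor power, so is $\omega^k$, where $k=\lceil1/\eta\rceil$. By (9), and by prop. 7 with $\eta L^2$ in place of $\eta$,

$$P[R_\ell\in G(s,s')]\le C\Big(\int\omega^k\,dg+\varrho^\ell\Big)\le C\big((\eta L^4)^{d-1}+\exp(-L^2/2)+\varrho^\ell\big)\le L^CT^{-(d-1)} .$$

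*Step 4: the entropy bound.* Let $B_1,B_2,\dots$ be the consecutive output blocks of length $\ell$, with $+$ and $-$ identified. Applying (18) to the event (20) gives $I(B_1;S_0,S_\ell)\ge(d-1)L-C\log L$. The blocks are independent, so for every $k$

$$k\,I(B_1;S_0,S_\ell)\le I(B_1,\dots,B_k;\,S_0,S_\ell,\dots,S_{k\ell})\le H(S_0)+kH(S_\ell\mid S_0).$$

Divide by $k$ and let $k\to\infty$. □

### 4.4 The hidden state stores a clock

Between readings, a hidden state can hardly ever recur. If it could, repeating the loop would scramble the direction and fill in the zero in (10).

**Proposition 9** *Let $r_n(s)=P[S_n=s,\text{ no reading in }X_1\dots X_n\mid S_0=s]$. Then $\limsup_nr_n(s)^{1/n}\le\varrho^{1/(8d)}$ for every state $s$.*

Proof. Fix a large $n$, and write $r=r_n(s)$. If $p_sr<\varrho^{n/2}$, this $n$ causes no difficulty. So assume that $N:=1/(p_sr)\le\varrho^{-n/2}$.

Let $\mu_s$ be the law of the total rotation along such a loop from $s$ to $s$. It is at most $N$ times the law of $R_n$. Let $M_l$ be the operator of averaging by $\mu_s$ on the complexification of $\mathcal H_l$. Cauchy–Schwarz, (9) and Schur orthogonality give

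$$\|M_l\|_{\rm op}^2\le N\big(1/\dim\mathcal H_l+\varrho^n\big).\tag{21}$$

For $l\ge1$, the spectral radius of $M_l$ is less than 1. Otherwise some unit vector $u$ has $|\langle gu,u\rangle|=1$ for $\mu_s$-almost all $g$. Then (9) gives $1\le N(\int|\langle gu,u\rangle|^{2k}dg+\varrho^n)$ for all $k$. The integral tends to zero, since the stabilizer of the line through $u$ is a proper closed subgroup. This contradicts $N\varrho^n<1$.

Now put $D=\lfloor\varrho^{-nk/(8d)}\rfloor$ and let $k\to\infty$. Expanding the zonal probability density $\kappa_z$ into harmonics gives, for all unit vectors $x,z$,

$$\Big|\int\kappa_z(gx)\,d\mu_s^{*k}(g)-1\Big|\le\sum_{l=1}^D\dim\mathcal H_l\cdot\|M_l^k\|_{\rm op}\to0.\tag{22}$$

Indeed, the finitely many terms with $\dim\mathcal H_l<4N^2$ tend to zero. For the others, (21) gives $\|M_l^k\|_{\rm op}\le(\dim\mathcal H_l)^{-k/4}+\varrho^{nk/8}$. Their sum is at most $o(1)+CD^{d-1}\varrho^{nk/8}=o(1)$.

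Choose a word $\bar a$ which begins with a reading and can lead to $s$. Choose a word $\bar c$ which can be emitted from $s$ and ends with its only reading. They determine vectors $x$ and $z$ as in (10). For every word $\bar g$ of length $nk$ without readings,

$$c_s\,P[\bar g,\,S_{nk}=s\mid S_0=s]\le P[\bar a\bar g\bar c]\le\mu(\bar g)\big(1-\langle R_{\bar g}x,z\rangle\big),$$

where $c_s>0$ does not depend on $k$ or $\bar g$. Multiply by $\kappa_z(R_{\bar g}x)$ and sum over $\bar g$. On the left, keep only the paths which visit $s$ at all multiples of $n$. Then (22) and (11) give $c_sr^k(1-o(1))\le C/D$. Taking $k$-th roots, $r\le\varrho^{n/(8d)}$. □

The rate in prop. 9 does not depend on $T$. It follows that for large $T$ the rotation process has no finite HMM, since words without readings have total probability $(1-1/T)^n$.

**Proposition 10** $I(S_0;S_\ell)\ge L-C\log L$.

Proof. Choose a finite set of states with probability at least $1-1/T$. For $s,s'$ in this set, let $\Gamma(s,s')$ be the probability of going from $s$ to $s'$ in $\ell$ steps without a reading. The spectral radius of $\Gamma$ is $\limsup_k(\operatorname{tr}\Gamma^k)^{1/k}$. By prop. 9, it is at most $\varrho^{\ell/(8d)}<1/T$.

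Hence $b=\sum_{k\ge0}T^k\Gamma^k\mathbf 1$ is a positive vector with $\Gamma b\le b/T$. Put $b=0$ on the remaining states. By Markov's inequality,

$$P[b(S_\ell)\ge b(S_0)]\le(\ell+3)/T .$$

Define $q(s)=P[b(S_0)\ge b(s)]\in[0,1]$. Then $q(S_\ell)>q(S_0)$ except with probability $(\ell+3)/T$. The difference $q(S_\ell)-q(S_0)$ has mean zero, so its positive part has mean at most $(\ell+3)/T$. Therefore the event

$$0<q(S_\ell)-q(S_0)\le L^3/T$$

has probability at least $1-C/L$.

On the other hand, $P[q(S_0)\le t]\le t$ for all $t\ge0$, with equality when $t$ is a value of $q$. For two independent states the event thus has probability at most $L^3/T$. Now apply (18). □

**Theorem 2** *For every $m\ge4$ there are a finite alphabet and a constant $C_m$ such that, for all large $T$, the rotation process over this alphabet has dimension at most $m$, forgetting time at most $T$, and*

$$\operatorname{mem}(X)\ge(m-1)\log T-C_m\log\log T .$$

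Proof. An HMM with $H(S_0)>mL$ satisfies the bound. For all others, insert props. 8 and 10 into (17). □

Theorems 1 and 2 together prove (1).

The case $m=4$ has a physical reading. Every stationary process obtained by repeatedly measuring one qubit has dimension at most 4. The rotation process with $d=3$ is of this kind: $x$ is the Bloch vector, rotations are unitary gates, and readings are projective measurements. So the exact classical generation of a qubit source with forgetting time at most $T$ costs $3\log T+O(\log\log T)$ in the worst case.

## 5 Discussion

The comparison of finite-dimensional processes with HMMs goes back to Gilbert [7]. Heller [9] characterized finite HMMs by invariant polyhedral cones. Fox and Rubin [6] gave a finite-dimensional process without a finite HMM, and studied the splitting of a symbol into countably many Markovian states; see also [4]. That work concerns the existence of representations, whereas (1) concerns their cost. The quantity in definition 1 is known as generative complexity [14].

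The closest quantitative result I know is due to Fanizza, Lumbreras and Winter [5]. For a family of qubit processes with noise level $\epsilon$, they use eigenvalues to show that finite HMMs need $\Omega(\epsilon^{-1/2})$ states in the worst case. A bound on the number of states does not bound the entropy from below, since most states may be rare. Montina [16] bounds the number of continuous variables in Markovian hidden-variable models of quantum systems. There the operations are chosen from outside, while an HMM may decide on its future symbols in advance. I know of no earlier bound on the memory in terms of $m$ and $T$ alone, nor of a matching pair of bounds.

Several ideas are borrowed:

- Subtracting a simple minorant and reusing the remainder is standard in regeneration theory, e.g. [12]. Dyadic decompositions were used for exact simulation across a single cut by Li and El Gamal [13].
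- Inequality (12) is the quasirandomness argument of Gowers [8].
- Prop. 7 is a relative of Machado's sharp doubling inequality for compact Lie groups [15]. The proof given here does not use that result.
- The last step of prop. 10 parallels the bound on feedback arc sets of Eulerian digraphs in [10].

Exactness accounts for more than half of the cost in (1). To see this, replace $gx$ by $(1-\epsilon/T)gx$ in definition 3, where $0<\epsilon<1$. This changes the law of $T$ consecutive symbols by at most $\epsilon$ in total variation. The convex hull of a $\sqrt{\epsilon/T}$-net of the sphere contains the ball of radius $1-\epsilon/T$. If the net includes $\pm o$, the cone over this hull is invariant. Its vertices give a finite HMM, whose entropy is at most $\frac{m-2}2\log(T/\epsilon)+O(1)$.

Formula (1) is a worst-case statement for fixed $m\ge4$ and large $T$. Individual processes can be far cheaper, and for $m=2$ two hidden states always suffice. I end with three questions which remain open:

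1. Determine the worst case for $m=3$. Theorem 1 gives $2\log T+O(\log\log T)$, but section 4 does not apply, because no finitely supported measure on the circle has a spectral gap.
2. Determine the worst case when $T$ is bounded and $m$ grows. Theorem 1 gives $O(m\log m)$.
3. Find out whether the term $\log\log T$ in (1) can be replaced by a constant depending on $m$.

## References

[1] T. Benoist, M. Fraas, Y. Pautrat, and C. Pellegrini. Invariant measure for quantum trajectories. *Probability Theory and Related Fields*, 174, 2019. arXiv:1703.10773.

[2] Y. Benoist and N. de Saxcé. A spectral gap theorem in simple Lie groups. *Inventiones Mathematicae*, 205, 2016.

[3] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[4] S.W. Dharmadhikari. Splitting a single state of a stationary process into Markovian states. *Annals of Mathematical Statistics*, 39, 1968.

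[5] M. Fanizza, J. Lumbreras, and A. Winter. Quantum theory in finite dimension cannot explain every general process with finite memory. arXiv:2209.11225, 2022.

[6] M. Fox and H. Rubin. Functions of processes with Markovian states, I and II. *Annals of Mathematical Statistics*, 39, 1968, and 40, 1969.

[7] E.J. Gilbert. On the identifiability problem for functions of finite Markov chains. *Annals of Mathematical Statistics*, 30, 1959.

[8] W.T. Gowers. Quasirandom groups. *Combinatorics, Probability and Computing*, 17, 2008.

[9] A. Heller. On stochastic processes derived from Markov chains. *Annals of Mathematical Statistics*, 36, 1965.

[10] H. Huang, J. Ma, A. Shapira, B. Sudakov, and R. Yuster. Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs. *Combinatorics, Probability and Computing*, 22, 2013.

[11] H. Jaeger. Observable operator models II: Interpretable models and model induction. Arbeitspapiere der GMD 1083, GMD, Sankt Augustin, 1997.

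[12] S.P. Lalley. Regenerative representation for one-dimensional Gibbs states. *Annals of Probability*, 14, 1986.

[13] C.T. Li and A. El Gamal. Distributed simulation of continuous random variables. *IEEE Transactions on Information Theory*, 63, 2017.

[14] W. Löhr. Predictive models and generative complexity. *Journal of Systems Science and Complexity*, 25, 2012.

[15] S. Machado. Minimal doubling for small subsets in compact Lie groups. Preprint, 2024.

[16] A. Montina. Exponential complexity and ontological theories of quantum mechanics. *Physical Review A*, 77, 2008.
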